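# How Much Does Hypernetwork Aggregation Save? Exact Unshared Size of Tiled Networks and the Matrix Multiplication Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypernetwork aggregation, clients exchange a small generator and one embedding per weight tile. A message of $P$ numbers can then describe $\Theta(P^2)$ weights. We ask how large an ordinary network, with any graph and no weight sharing, must be to compute exactly the same function. We study real-weighted, bias-free, fully connected layers of equal width, generated by a two-layer hypernetwork whose hidden width equals its embedding size. For ReLU and tanh networks of bounded depth, the worst-case answer is $P^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. In this setting, the hypernetwork gives a polynomial saving if and only if $\omega>2$. For tanh networks of depth up to $P^\gamma$, the answer is $P^{\gamma+\omega(1-\gamma)/2+o(1)}$, where $\omega(\cdot)$ is the rectangular exponent. For ReLU networks we prove the same upper bound, and an unconditional lower bound of $P^{1+\gamma-o(1)}$ for $\gamma\le 2/3$.

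## 1 Introduction

Communication is a main cost of decentralized personalized federated learning. DFedHP [Li *et al.*, 2025] reduces it by cutting the shared layers into equal tiles and generating every tile with one hypernetwork. Neighbors exchange only the hypernetwork and the tile embeddings. The reported saving, 87.81%, is measured against sending all the generated weights.

However, the generated weights are highly structured, and a much smaller ordinary network might compute the same function. A client could send that network instead, as sparse methods such as DisPFL [Dai *et al.*, 2022] do. The saving that is really due to the hypernetwork is the gap between its message and the *smallest* equivalent ordinary network. To our knowledge, this gap has not been studied.

We find that it depends on where a tile is reused. Reuse within a layer is a matrix product, so fast matrix multiplication removes most of the apparent gain, and in the worst case nothing removes more. Reuse across layers is sequential, and its cost has to be paid again and again. For the model of Section 3.1 and exact representation, our contributions are as follows.

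- At bounded depth, with ReLU or tanh, the worst-case ordinary size is $P^{\omega/2+o(1)}$. The exponent is below $1.186$, against the nominal exponent $2$.
- For tanh networks, we determine the exponent at every depth up to $P$. The formula involves the whole curve of rectangular matrix multiplication exponents.
- For ReLU networks, we prove the lower bound $P^{1+\gamma-o(1)}$ at depth $P^\gamma$, for $\gamma\le2/3$, against competitors of unrestricted depth. For $\gamma>0$, this polynomially exceeds both the number of parameters and the number of neurons of the generated network.

## 2 Related Work

**Hypernetworks.** Tiled generation is due to Ha *et al.* [2016]. Von Oswald *et al.* [2020] study the universality of chunked generators, and Zhou [2026] analyzes how their parameter count grows with the target. Galanti and Wolf [2020] compare hypernetworks with embedding methods for conditional approximation. Potapczynski *et al.* [2024] compare parameters with operations for structured layers under standard tensor contractions. We instead minimize over all equivalent networks.

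**Size Lower Bounds.** Tian and Shen [2026] compare looped and untied networks through their statistical risk. For exact size at unrestricted depth, the standard tools are parameter counting and region counting [Montúfar *et al.*, 2014; Telgarsky, 2016]. In our model, they stop near $P$ and $P^{1+\gamma/2}$ respectively, since the latter bounds the number of generated neurons. Our tanh argument rests on identifiability [Fefferman, 1994; Vlačić and Bölcskei, 2021], which we turn into a size bound that adds up over layers.

**Algebraic Complexity.** Applying a Kronecker product by fast matrix multiplication is standard, as are transcendence-degree lower bounds [Bürgisser *et al.*, 1997]. Our converse, Lemma 1, differentiates a computation in the spirit of Baur and Strassen [1983]. It is short and may be folklore, although we know of no statement of it. The ReLU argument adapts the Wronskian method of Guruswami and Kopparty [2016] to two variables. Its hard vectors are analogous to the elusive functions of Raz [2010].

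## 3 Methodology

We first define the two kinds of network, and then convert one into the other.

### 3.1 Problem Setup

**Generated Networks.** Fix a continuous nonconstant function $\rho$, applied entrywise. The hypernetwork maps $z\in\mathbb R^k$ to the $b\times b$ tile

$$h(\varphi,z)=\Phi_0+\sum_{s=1}^k\rho(Az+A_0)_s\,\Phi_s ,$$

where $A\in\mathbb R^{k\times k}$ and $A_0\in\mathbb R^k$. Each weight matrix $W_\ell$ is an $m\times m$ grid of tiles, each with its own embedding. The shared part of a client's model is

$$f(x)=\sigma(W_L\,\sigma(\cdots\sigma(W_1x))),\qquad x\in\mathbb R^{mb}.$$

Personal heads are applied to $f$ and are never sent. The message length is

$$(k+1)(b^2+k)+kLm^2 .$$

Collect the hidden activations into $m\times m$ matrices $Z_{\ell,s}$, and let $Z_{\ell,0}$ be all ones. Then

$$W_\ell=\sum_{s=0}^k Z_{\ell,s}\otimes\Phi_s. \tag{1}$$

Conversely, any finite set of tiles in a $k$-dimensional linear space can be generated with embedding size $k$. Indeed, $\rho(\mathbb R)$ contains an interval $[c-\epsilon,c+\epsilon]$. Scale a basis $\Phi_1,\dots,\Phi_k$ until all tile coordinates lie in $[-\epsilon,\epsilon]$, and take $A=I$, $A_0=0$, $\Phi_0=-c\sum_{s\ge1}\Phi_s$.

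**Ordinary Networks.** An ordinary network is a directed acyclic graph with designated inputs and outputs. Each non-input node, or *unit*, computes an affine function of its predecessors and applies either $\sigma$ or the identity. The size is the number of edges.

Let $S_\sigma(f)$ be the least size of an ordinary network computing $f$. Let $\operatorname{Lin}(W)$ be the least size of a *linear circuit* for $x\mapsto Wx$, meaning a network with identity units only and no biases. We study

$$M_\sigma(P,D)=\max\{S_\sigma(f): f\text{ is generated with message length}\le P\text{ and }L\le D\}.$$

The competing graph may depend on $f$, and its description is free.

### 3.2 Unsharing Algorithm

View the input of a layer as a matrix $X\in\mathbb R^{b\times m}$. By (1), the layer computes

$$X\longmapsto\sigma\Big(\sum_{s=0}^k\Phi_sXZ_{\ell,s}^\top\Big).$$

We evaluate each of the $2(k+1)$ matrix products by a fast bilinear circuit. One factor of each product is fixed, so every multiplication gate becomes a weighted edge. The result is an ordinary network whose graph depends only on the dimensions.

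## 4 Theoretical Analysis

We state the results here and prove them in the Appendix.

**Definition 1** (Rank and exponents). Let $R(b,m)$ be the least $r$ for which there is an identity

$$\Phi X=\sum_{e=1}^r\ell_e(\Phi)\,\alpha_e(X)\,B_e\qquad(\Phi\in\mathbb R^{b\times b},\ X\in\mathbb R^{b\times m}),$$

with real linear forms $\ell_e,\alpha_e$ and fixed matrices $B_e$. For $\kappa\in[0,1]$, let $\omega(\kappa)$ be the infimum of all $t$ with $R(b,\lceil b^\kappa\rceil)=O(b^t)$. Write $\omega=\omega(1)$.

We use the following standard facts [Lotti and Romani, 1983; Bürgisser *et al.*, 1997].

- The function $\omega(\cdot)$ is nondecreasing and 1-Lipschitz, with $\omega(0)=2$. It is the same over $\mathbb R$ and $\mathbb C$.
- $R(b,m)\ge b^{\omega(\log_bm)}$ for $1\le m\le b$ and $b\ge2$.
- For $\epsilon>0$ and $\beta\ge1$, matrices of sizes at most $\beta\times\beta$ and $\beta\times\beta^\kappa$ can be multiplied by a bilinear circuit of size $O_\epsilon(\beta^{\omega(\kappa)+\epsilon})$. A finite grid of values of $\kappa$ makes this uniform in $\kappa$.

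Put $E(\gamma)=\gamma+\tfrac12\omega(1-\gamma)$.

**Theorem 1** (Unsharing). *For every activation $\sigma$ and every $\gamma\in[0,1]$,*
$$M_\sigma(P,P^\gamma)\le P^{E(\gamma)+o(1)}.$$

**Theorem 2** (Generic lower bound). *Suppose that $\sigma=\tanh$, or that $\sigma=\mathrm{ReLU}$ and $L=1$. Fix $A$, $A_0$ and the embeddings so that every $Z_{\ell,1}$ is invertible. Then, for almost every $(\Phi_0,\dots,\Phi_k)$,*
$$S_\sigma(f)\ge\tfrac12L\,R(b,m).$$

**Corollary 1** (Exact exponents). *For every fixed $D\ge1$ and $\sigma\in\{\mathrm{ReLU},\tanh\}$,*
$$M_\sigma(P,D)=P^{\omega/2+o(1)}.$$
*For every $\gamma\in[0,1]$,*
$$M_{\tanh}(P,P^\gamma)=P^{E(\gamma)+o(1)}.$$

For deep ReLU networks, a competitor need not reproduce the neurons or the layers of $f$, so a different argument is required.

**Theorem 3** (Sequential reuse with ReLU). *Let $q\ge4$, $1\le m\le q$ and $2\le T\le mq/4$ be integers. There is a generated ReLU network $f$ with $m\times m$ grids, $b=O(q)$, $k=O(\log^2q)$ and $L=O(T\log^2q)$ such that*
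$$S_{\mathrm{ReLU}}(f)>(T-1)q^2.$$
*Consequently, $M_{\mathrm{ReLU}}(P,P^\gamma)\ge P^{1+\gamma-o(1)}$ for $0\le\gamma\le2/3$.*

**Remark 1** (Tightness). For $m=1$, the network of Theorem 3 has $O(Tq^2\log^2q)$ generated weights. No ordinary network improves on this count by more than a factor $O(\log^2q)$.

**Remark 2** (Hidden width matters). Theorem 1 can fail if the hidden layer is much wider than the embedding. Take scalar embeddings $z$, hidden width $b^2$ and tile entries $\tanh(a_{ij}z)$. Let all the numbers $a_{ij}$ and $z$ be square roots of distinct primes.

By the Lindemann–Weierstrass theorem, the entries of the generated matrix $W$ are algebraically independent. Hence $W$ is invertible and $\operatorname{Lin}(W)\ge m^2b^2$. With $m=b^2$, the reduction in Appendix B shows that one ReLU layer has ordinary size $\Omega(P^{3/2})$.

## 5 Comparison of Exponents

Vassilevska Williams *et al.* [2024] prove $\omega<2.372$, $\omega(0.5)<2.043$, $\omega(0.34)\le2.0006$ and $\omega(0.321334)=2$. Table 1 lists the consequences. The bound $\omega\le9/4$ from a recent preprint [OpenAI, 2026] lowers $1.186$ to $9/8$.

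| Depth bound | ReLU | tanh |
|---|---|---|
| constant | $\omega/2<1.186$ | $\omega/2<1.186$ |
| $P^{1/2}$ | in $[1.5,\,1.522]$ | $\frac12+\frac12\omega(\frac12)$ |
| $P^{2/3}$ | in $[1.6666,\,1.6670]$ | $\frac23+\frac12\omega(\frac13)$ |
| $P^\gamma$, $0.679\le\gamma\le1$ | in $[5/3,\,1+\gamma]$ | $1+\gamma$ |

Table 1: The exponent of $M_\sigma$. Counting generated weights gives exponent $2$ in every row.

## 6 Conclusion

In our model, the worst-case saving of a hypernetwork at bounded depth is set by the exponent of matrix multiplication. Polynomial depth gives an unconditional polynomial saving. The exact ReLU exponent at growing depth remains open.

These results are asymptotic and concern exact representation. They do not address quantization, approximation or the ease of training. Nor do they evaluate the particular convolutional, batch-normalized model of Li *et al.* [2025].

## References

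[Ax, 1971] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93, 1971.

[Baur and Strassen, 1983] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

[Bürgisser *et al.*, 1997] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[Dai *et al.*, 2022] R. Dai, L. Shen, F. He, X. Tian, and D. Tao. DisPFL: Towards communication-efficient personalized federated learning via decentralized sparse training. In *ICML*, 2022.

[Fefferman, 1994] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

[Galanti and Wolf, 2020] T. Galanti and L. Wolf. On the modularity of hypernetworks. In *NeurIPS*, 2020.

[Guruswami and Kopparty, 2016] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36, 2016.

[Ha *et al.*, 2016] D. Ha, A. Dai, and Q. V. Le. HyperNetworks. arXiv:1609.09106.

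[Li *et al.*, 2025] W. Li, Y. Peng, M. Du, F. Sun, X. Wang, and L. Shen. Hypernetwork aggregation for decentralized personalized federated learning. 2025.

[Lotti and Romani, 1983] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

[Montúfar *et al.*, 2014] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In *NeurIPS*, 2014.

[OpenAI, 2026] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[Potapczynski *et al.*, 2024] A. Potapczynski et al. Searching for efficient linear layers over a continuous space of structured matrices. arXiv:2410.02117.

[Raz, 2010] R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 6, 2010.

[Sussmann, 1992] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 1992.

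[Telgarsky, 2016] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[Tian and Shen, 2026] X. Tian and X. Shen. Statistical gains from looped estimation under parameter budgets. arXiv:2609.25778.

[Vassilevska Williams *et al.*, 2024] V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. In *SODA*, 2024.

[Vlačić and Bölcskei, 2021] V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

[von Oswald *et al.*, 2020] J. von Oswald, C. Henning, B. F. Grewe, and J. Sacramento. Continual learning with hypernetworks. In *ICLR*, 2020.

[Zhou, 2026] X. Zhou. Universal hypernetworks for arbitrary models. arXiv:2604.02215.

## Appendix

### A Proof of Theorem 1

Write $L=P^g$ with $g\le\gamma$, and put $\beta=\sqrt{P/k}$. Since $kb^2\le P$ and $kLm^2\le P$, we have $b\le\beta$ and $m\le\beta/\sqrt L\le\beta^{1-g}$.

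After padding with zeros, every product in Section 3.2 multiplies a matrix of size at most $\beta\times\beta$ by one of size at most $\beta\times\beta^{1-g}$. The sums and activations use $O(Lk\beta^2)$ further edges. Using $k\beta^2=P$, $\beta\le\sqrt P$ and $\omega(1-g)\ge2$, the total size is

$$O_\epsilon\big(Lk\beta^{\omega(1-g)+\epsilon}\big)=O_\epsilon\big(LP\,\beta^{\omega(1-g)-2+\epsilon}\big)\le O_\epsilon\big(P^{E(g)+\epsilon}\big).$$

Finally, $E$ is increasing because $\omega(\cdot)$ is 1-Lipschitz. ∎

### B Proofs of Theorem 2 and Corollary 1

**Lemma 1.** *Let $F\subset\mathbb R$ be a field containing the entries of $W_0$ and of an invertible $m\times m$ matrix $Z$. If the entries of $\Phi\in\mathbb R^{b\times b}$ are algebraically independent over $F$, then $\operatorname{Lin}(W_0+Z\otimes\Phi)\ge R(b,m)$.*

*Proof.* Take a linear circuit for $W=W_0+Z\otimes\Phi$ with edge weights $w_e$. Summing over paths expresses $W$ as a polynomial in the $w_e$ with integer coefficients. Its partial derivative in $w_e$ has the form $\beta_e\alpha_e^\top$. Here $\alpha_e$ lists the path sums from the inputs to the tail of $e$, and $\beta_e$ lists those from the head of $e$ to the outputs.

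In characteristic zero, derivations extend to every field extension. So $\partial/\partial\Phi_{ij}$ extends from $F(\Phi)$ to a derivation $D_{ij}$ of $\mathbb R$ that vanishes on $F$. Applying it to the path formula gives

$$Z\otimes E_{ij}=\sum_eD_{ij}(w_e)\,\beta_e\alpha_e^\top,$$

where $E_{ij}$ is a matrix unit. Therefore every real $b\times b$ matrix $\Psi$ satisfies

$$I\otimes\Psi=\sum_e\Big(\sum_{i,j}D_{ij}(w_e)\Psi_{ij}\Big)\,(Z^{-1}\otimes I)\beta_e\,\alpha_e^\top .$$

Since $I\otimes\Psi$ acts as $X\mapsto\Psi X$, this is an identity as in Definition 1, with one term per edge. ∎

The next lemma is essentially the null-net property of tanh, due to Vlačić and Bölcskei [2021]. We give a short proof of the form we need.

**Lemma 2.** *In an ordinary tanh network on $\mathbb R^N$, list the nonconstant values of the tanh units as $\tanh u_1,\dots,\tanh u_p$, keeping one from each class up to sign. Together with $1,x_1,\dots,x_N$, these functions are linearly independent.*

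*Proof.* Modulo constants, the functions $2x_i$ and $2u_j$ generate a finitely generated torsion-free abelian group. Choose integer combinations $y_1,\dots,y_r$ of them that form a basis, and put $\zeta_i=e^{y_i}$. Then $2u_j=\langle n_j,y\rangle+2\theta_j$, with $n_j\in\mathbb Z^r\setminus\{0\}$ and $\theta_j\in\mathbb R$. Hence $\tanh u_j\in\mathbb R(\zeta)$.

Every $u_j$ is a linear combination of $1$, the inputs and the listed functions. So every $y_i$ lies in $\mathbb R(x,\zeta)$.

The theorem of Ax [1971] states that analytic functions $y_1,\dots,y_r$ that are $\mathbb Q$-linearly independent modulo constants satisfy

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y,e^y)\ge r+\operatorname{rank}(\partial y/\partial x).$$

Here the rank is $N$, because the $2x_i$ lie in the group. Thus $x_1,\dots,x_N,\zeta_1,\dots,\zeta_r$ are algebraically independent.

A linear relation among our functions is therefore a formal identity in $x$ and $\zeta$, and its coefficients on $x$ vanish. Substituting $\zeta_i=e^{2s_i}$ leaves a relation among $1$ and the functions $\tanh(\langle n_j,s\rangle+\theta_j)$ on $\mathbb R^r$. Their arguments are nonconstant affine functions, distinct up to sign. Such functions and $1$ are linearly independent [Sussmann, 1992]. ∎

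**Lemma 3.** *If $\sigma=\tanh$ and every $W_\ell$ is invertible with no zero entry, then $S_{\tanh}(f)\ge\frac12\sum_\ell\operatorname{Lin}(W_\ell)$.*

*Proof.* Apply Lemma 2 to the union of the generated network and a competitor. Every node value then has a unique expansion in the resulting basis.

Call the values of the neurons in layer $\ell$ of $f$ the *atoms* of layer $\ell$. The atoms of layer $0$ are the inputs. All atoms are nonconstant and distinct up to sign. This follows by induction, since the preactivations of layer $\ell$ are linearly independent combinations of the atoms of layer $\ell-1$. We may therefore include all atoms in the basis.

Order the competitor's nodes topologically, with the inputs at time $0$. If a non-input atom occurs in the expansion of a node, some tanh unit no later than that node computes it up to sign. The outputs are the atoms of layer $L$. A tanh unit computing an atom of layer $\ell$ has, up to sign, the same preactivation as in $f$. That preactivation involves every atom of layer $\ell-1$.

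Hence all non-input atoms are computed by tanh units, up to sign. Let $t_\ell$ be the first time this happens for an atom of layer $\ell$, and let $t'_\ell$ be the first time by which it has happened for all of them. Put $t_0=0$. We have shown that $t'_\ell<t_{\ell+1}$. So each time belongs to at most two of the intervals $I_\ell=(t_{\ell-1},t'_\ell]$.

Now project all expansions onto the atoms of layer $\ell-1$. Nodes before $t_{\ell-1}$ project to zero. An input or tanh unit projects to zero or to a signed atom. Identity units commute with the projection.

Keep the identity units in $I_\ell$. For each atom of layer $\ell$, also keep the first tanh unit computing it, and regard its preactivation as an output. Redirect edges from inputs and tanh units that compute atoms of layer $\ell-1$ so that they start at the corresponding new input. Delete edges from all other inputs and tanh units, and from identity units before $I_\ell$. After dropping biases and adjusting signs, this is a linear circuit for $W_\ell$. It uses only edges entering $I_\ell$. Summing over $\ell$ proves the lemma. ∎

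**Proof of Theorem 2.** For almost every $(\Phi_0,\dots,\Phi_k)$, all entries are algebraically independent over the countable field generated by the $Z_{\ell,s}$. Then no entry of $W_\ell$ vanishes. Also, $\det W_\ell$ is a nonzero polynomial in these entries, as one sees by setting $\Phi_1=I$ and the other $\Phi_s$ to zero. So $W_\ell$ is invertible. Lemma 1 with $\Phi=\Phi_1$ gives $\operatorname{Lin}(W_\ell)\ge R(b,m)$. For tanh, apply Lemma 3.

For one ReLU layer with invertible matrix $W$, we have $f(x)=Wx$ on the nonempty open set $\{Wx>0\}$. Shrink this set, one unit at a time, until each ReLU of the competitor acts as the identity or as zero. Dropping the biases leaves a linear circuit for $W$. Thus $S_{\mathrm{ReLU}}(f)\ge\operatorname{Lin}(W)$. ∎

**Proof of Corollary 1.** Take $k=1$ and

$$b=\lfloor\sqrt{P/8}\rfloor,\qquad L=\max\{1,\lfloor P^\gamma/2\rfloor\},\qquad m=\min\{b,\lfloor\sqrt{P/(2L)}\rfloor\}.$$

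For large $P$, the message length is at most $P$. Since $\rho(\mathbb R)$ contains an interval, each $Z_{\ell,1}$ can be made invertible. As $\log_bm\to1-\gamma$, Theorem 2 gives the lower bound $P^{E(\gamma)-o(1)}$ for tanh. When $\gamma=0$ we have $L=1$, so it also applies to ReLU. The upper bounds follow from Theorem 1 and the continuity of $E$ at $0$. ∎

### C Proof of Theorem 3

We construct vectors that avoid every small space of linear forms defined by few weights. We then build a network that forces any competitor to overcome this obstruction $T-1$ times in succession.

#### C.1 Evasive vectors

Put $d=\lceil12\log_2q\rceil+3$ and $n=2d$, so that $2^d\ge8q^{12}$. Choose matrices $G_1,\dots,G_n\in\mathbb R^{2q\times2q}$ whose entries are jointly algebraically independent over $\mathbb Q$.

For an integer $\tau$, let $C(\tau)$ be the $2q\times q$ integer matrix whose columns are the coefficient vectors of $(\xi-\tau)^q,\dots,(\xi-\tau)^{2q-1}$. Define

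$$\Psi_t=C(\tau)^\top G_tC(\tau'),\qquad y(\tau,\tau',a)=\Psi_n^{a_n}\cdots\Psi_1^{a_1}\mathbf 1\in\mathbb R^q,$$

where $a=\sum_ta_t2^{t-1}$ is the binary expansion of $a<2^n$. For $\tau,\tau',a\in J=\{0,\dots,2^d-1\}$, put

$$v(\tau,\tau',a)=\big(y(\tau,\tau',ca)\big)_{c=1}^m\in\mathbb R^{mq}.$$

**Lemma 4.** *Let $K\subset\mathbb R$ be a field of transcendence degree at most $q^2$ over $\mathbb Q$. There are $\tau,\tau'\in J$ for which the entries of $\Psi_1,\dots,\Psi_n$ are jointly algebraically independent over $K$.*

*Proof.* Identify $2q\times2q$ matrices with polynomials in $\xi,\eta$ of degree less than $2q$ in each variable. Consider a real space of such polynomials with basis $p_1,\dots,p_w$, where $w\le q^2$. Put $g_{ij}=(\partial_\xi^i\partial_\eta^jp_s)_{s\le w}$.

Order the pairs $(i,j)$ by total degree, and then lexicographically. Call a pair *new* if $g_{ij}$ is outside the $\mathbb R(\xi,\eta)$-span of its predecessors. By Taylor's formula the $g_{ij}$ have rank $w$, so there are $w$ new pairs. Differentiating a dependence shows that if $(i,j)$ is not new, neither is $(i+1,j)$ nor $(i,j+1)$. Since $w<(q+1)^2$, every new pair has $i<q$ or $j<q$.

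The determinant of the new vectors is a nonzero polynomial of degree less than $2q^3$ in each variable. At a point $(\tau,\tau')$ where it does not vanish, no nonzero member of the space is divisible by $(\xi-\tau)^q(\eta-\tau')^q$. Indeed, all the new derivatives of such a member would vanish at that point.

We now use the standard criterion that real numbers are algebraically independent over $\mathbb Q$ exactly when their Kähler differentials in $\Omega_{\mathbb R/\mathbb Q}$ are $\mathbb R$-linearly independent. Let $\mathcal D$ be the span of the differentials of a transcendence basis of $K$, and put

$$\mathcal E=\Big\{(B_t)_{t\le n}:\ \sum_t\langle B_t,\mathrm dG_t\rangle\in\mathcal D\Big\}.$$

The differentials of the entries of the $G_t$ are independent, so $\dim\mathcal E\le q^2$. Apply the preceding argument to each of the $n$ projections of $\mathcal E$. The product of the $n$ determinants has degree less than $2nq^3<2^d$ in each variable. It is therefore nonzero at some $(\tau,\tau')\in J^2$.

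Suppose that $\sum_t\langle\Gamma_t,\mathrm d\Psi_t\rangle\in\mathcal D$. Then $(C(\tau)\Gamma_tC(\tau')^\top)_t\in\mathcal E$, and each component is divisible by $(\xi-\tau)^q(\eta-\tau')^q$. So each component vanishes, and every $\Gamma_t$ is zero. The differentials of the entries of the $\Psi_t$ are thus independent modulo $\mathcal D$, which proves the lemma. ∎

**Lemma 5.** *Let $K$ be as in Lemma 4, and let $U\subset\mathbb R$ be a $K$-vector space of dimension at most $2q^4$. There are $\tau,\tau',a\in J$ such that, for $v=v(\tau,\tau',a)$, the equation*
$$u_0+\sum_{i=1}^{mq}u_iv_i=0,\qquad u_0,\dots,u_{mq}\in U,$$
*has only the zero solution.*

*Proof.* Fix $\tau,\tau'$ as in Lemma 4. Put $\mu_i=(m+1)^i$ and $\Lambda=2^{n+1}\mu_q$. Give $(\Psi_t)_{ii}$ the degree $\Lambda+\mu_i2^{t-1}$, and give off-diagonal entries degree zero. Then $-\deg$ is a valuation of $K(\Psi)$ that is trivial on $K$. Extend it to a valuation of $\mathbb R$, with values in an ordered abelian group.

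Elements of distinct degrees are $K$-linearly independent. So $U\setminus\{0\}$ has at most $2q^4$ degrees, and these have at most $4q^8$ differences.

Expand $y_i(\tau,\tau',a)$ as a sum over paths, and let $|a|$ be the number of binary ones in $a$. The all-diagonal path has degree $|a|\Lambda+\mu_ia$. Every other path has degree at most $(|a|-1)\Lambda+\mu_qa$, which is smaller. Hence coordinate $(c,i)$ of $v$ has degree congruent to $c\mu_ia$ modulo $\Lambda$.

The multipliers $c\mu_i$ are distinct and positive. Assign the multiplier $0$ to an extra coordinate $v_0=1$. Always $0\le c\mu_ia<\Lambda/2$. So, for any two of these $mq+1$ coordinates, the difference of their degrees determines $a$.

In a nontrivial vanishing sum, two nonzero terms have the same degree. The degree difference of the two corresponding coordinates is then a difference of degrees from $U$. There are at most $q^4$ pairs of coordinates, so at most $4q^{12}<|J|$ values of $a$ allow this. Choose any other value. ∎

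#### C.2 The hard network

We first build a bias-free ReLU network $H:\mathbb R^4\to\mathbb R^{mq}$ with

$$H(1,\tau,\tau',a)=v(\tau,\tau',a)\qquad(\tau,\tau',a\in J).$$

Signed numbers are stored as positive and negative parts, and the first input supplies the constant $1$. The network has $m$ blocks. On input $p$, block $c$ receives $(p_1,p_2,p_3,cp_4)$. All blocks then run the same computation of $y$, using two operations.

- The top bit of an integer $0\le s<2^j$ is $\sigma(s-2^{j-1}+1)-\sigma(s-2^{j-1})$. Repeating this extracts all bits in $O(d)$ layers.
- Let $\chi$ be a bit, and let $\Gamma$ bound the entries of $|w'-w|$. Then
$$w+\sigma\big(w'-w-\Gamma(1-\chi)\mathbf 1\big)-\sigma\big(w-w'-\Gamma(1-\chi)\mathbf 1\big)$$
equals $w$ if $\chi=0$, and $w'$ if $\chi=1$. Only finitely many inputs matter, so one $\Gamma$ suffices.

We have $C(\tau)=\Pi^\tau C(0)$, where $\Pi$ represents the substitution $\xi\mapsto\xi-1$. Conditional multiplications by the matrices $\Pi^{2^j}$ and their transposes therefore apply $\Psi_t$ in $O(d)$ layers. Computing $y$ takes $O(d^2)$ layers and width $O(q)$ per block.

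Next, store a register $x\in\mathbb R^{mq}$ with $q$ coordinates per block. Write $x_1,x_2,\dots$ for its consecutive groups of four coordinates, and group $H=(H_1,H_2,\dots)$ in the same way. One *round* replaces $x$ by

$$\operatorname{shift}(x)-H(x_1),$$

where the shift removes the first four coordinates and appends four zeros. After $j-1$ rounds, for $j\le T$, the first group is

$$r_j=x_j-\sum_{i<j}H_{j-i}(r_i). \tag{2}$$

The network $f$ loads the register, runs $T-1$ rounds, and outputs the ReLU of the first coordinate of $r_T$. Pad all layers with zeros to a common block size $b=O(q)$.

The tiles of each layer span at most three dimensions. Local operations repeat one diagonal tile. The shift uses one further tile. Sending $(p_1,p_2,p_3,cp_4)$ to block $c$ uses tiles of the form $B_0+cB_1$. All rounds are identical, so all the tiles together span $O(d^2)$ dimensions. By Section 3.1, $f$ is generated with $k=O(\log^2q)$ and $L=O(T\log^2q)$.

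#### C.3 The lower bound

Set all inputs other than $x_1,\dots,x_T$ to zero, and keep only the output $g(x)=\sigma((r_T)_1)$. Suppose that an ordinary network with $S$ edges computes $g$.

Absorb constant units into biases, and split every sum into a chain of partial sums. The resulting network has at most $S$ units. Each has at most two incoming edges, and at most one of these has a weight other than $1$. Order the units topologically. Call a point *$t$-regular* if the first $t$ units, or all units if there are fewer, are affine near it.

The inverse of the map $x\mapsto r$ in (2) is

$$\Xi(r)=\sum_{j=1}^T\Xi_j(r_j),\qquad \Xi_j(p)=\big(0,\dots,0,p,H_1(p),\dots,H_{T-j}(p)\big),$$

with $p$ in group $j$. Let $Y_j=\{\Xi(r):r_{j+1}=\dots=r_T=0\}$. Since $H(0)=0$, we have $Y_0=\{0\}$.

**Claim.** *For $1\le j<T$, if $Y_{j-1}$ contains a $t$-regular point, then $Y_j$ contains a $(t+q^2)$-regular point.*

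*Proof.* Let $x=\Xi(r)\in Y_{j-1}$ be $t$-regular, and let $O$ be an open ball around $x$ on which the first $t$ units are affine. Call the next $q^2$ units the *window*. The weights entering them generate a field $K$ of transcendence degree at most $q^2$.

At most $2q^2$ inputs and earlier units feed the window. Let $V$ be the $K$-span of their gradients on $O$. Let $U$ be the $K$-span of all coordinates of vectors in $V$. Then $\dim_KU\le2q^2\cdot4T\le2q^4$. Choose $\tau,\tau',a$ by Lemma 5, and put $p^*=(1,\tau,\tau',a)$.

Fixing an on/off pattern for the ReLUs in the window makes each of its preactivations an affine function with gradient in $V$. Let $\mathcal H$ be the finite set of these functions, over all patterns.

Suppose that $x'\in O$ is not a zero of any nonconstant member of $\mathcal H$. Then $x'$ is $(t+q^2)$-regular. Indeed, by induction along the window, each preactivation agrees near $x'$ with a member of $\mathcal H$. It is therefore constant or has a fixed sign near $x'$. It remains to find such a point in $Y_j$.

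The map $H$ is continuous, piecewise linear and positively homogeneous. Hence $\mathbb R^4$ is covered by finitely many closed, full-dimensional convex cones on which $H$ is linear. Choose such cones $Q_i\ni r_i$ for $i<j$, and $Q_j\ni p^*$. On

$$Q=Q_1\times\dots\times Q_j\times\{0\},$$

the map $\Xi$ agrees with a linear map. The image $\mathcal F$ of that linear map projects bijectively onto the first $4j$ coordinates, because $\Xi$ is block unitriangular.

The set $\Xi(Q)\subset Y_j$ is a full-dimensional convex cone in $\mathcal F$. It contains both $x$ and $\Xi_j(p^*)$. In particular, $\Xi(Q)\cap O$ has nonempty interior in $\mathcal F$.

Suppose that a nonconstant member of $\mathcal H$ vanishes on $\mathcal F$. Its gradient $\lambda\in V\setminus\{0\}$ is orthogonal to $\mathcal F$. By the projection property, $\lambda$ has a nonzero coordinate after the first $4j$. But $\langle\lambda,\Xi_j(p^*)\rangle=0$ reads

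$$u_0+\sum_{i=1}^{4(T-j)}\lambda_{4j+i}\,v_i(\tau,\tau',a)=0,$$

where $u_0\in U$ because $p^*$ has integer entries. This contradicts Lemma 5.

So the zeros of each nonconstant member of $\mathcal H$ meet $\mathcal F$ in a proper affine subspace, or not at all. Finitely many such sets cannot cover $\Xi(Q)\cap O$, and the required point exists. ∎

The origin is $0$-regular. Applying the claim $T-1$ times gives a $(T-1)q^2$-regular point of $Y_{T-1}$. If $S\le(T-1)q^2$, then $g$ is affine near this point. However, $r_T$ vanishes there, and by (2) it equals $x_T$ minus a function of $x_1,\dots,x_{T-1}$. So $g$ has a kink along the first coordinate of $x_T$. This contradiction proves $S>(T-1)q^2$.

Finally, for $0<\gamma\le2/3$ and large $P$, take

$$q=\Big\lfloor\frac{\sqrt P}{\log^3P}\Big\rfloor,\qquad T=\Big\lfloor\frac{q^{2\gamma}}{\log^3P}\Big\rfloor,\qquad m=\lceil4T/q\rceil .$$

Since $T\le q^{4/3}$, we have $m\le q$ and $Tm^2=O(q^2)$. The message length is $O(q^2\log^4q)\le P$, and the depth is $O(T\log^2q)\le P^\gamma$. The ordinary size exceeds $(T-1)q^2=P^{1+\gamma-o(1)}$. The case $\gamma=0$ follows from Corollary 1. ∎
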